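# Learning-augmented $k$-means: Approximation Schemes from Predictors of Any Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-means clustering of $m$ points in $\mathbb R^d$ with predicted labels, where each cluster has at most an $\alpha$ fraction of false positives and false negatives. Known algorithms lose a factor $1+\Theta(\alpha)$ and require $\alpha<1/2$. We show that extra centers remove both limitations, and we determine how many are needed. For every $\alpha<1$ and $\varepsilon>0$, a deterministic polynomial-time algorithm reaches cost $(1+\varepsilon)\mathrm{OPT}$ with $\big(\lfloor\frac1{1-\alpha}\rfloor+O(\log\frac1{1-\alpha})\big)k$ centers, a number independent of $\varepsilon$. Unless P = NP, the number of extra centers is optimal up to a constant factor for every $\alpha$, and up to a factor $1+o(1)$ as $\alpha\to1$. With exactly $k$ centers and $\alpha<1/2$, a near-linear time algorithm replaces the known loss $O(\alpha)\mathrm{OPT}_k$ by $O(\alpha)(\mathrm{OPT}_k-\mathrm{OPT}_{2k})+\varepsilon\mathrm{OPT}_k$. For $k$-medians we show that, at any $\alpha>0$, no constant multiple of $k$ centers gives an approximation scheme.

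## 1 Introduction

In $k$-means clustering we are given a multiset $P$ of $m$ points in $\mathbb R^d$, and we seek a set $C$ of $k$ centers minimizing
$$\operatorname{cost}(P,C)=\sum_{p\in P}\min_{c\in C}\|p-c\|^2 .$$
The $k$-medians problem uses unsquared distances. We write $\mathrm{OPT}_t$ for the least cost of $t$ centers. Euclidean $k$-means is NP-hard to approximate within some constant factor (Awasthi et al., 2015).

Ergun et al. (2022) proposed to get around this hardness with a predictor. The algorithm receives a partition $P=P_1\cup\dots\cup P_k$ and a *label error rate* $\alpha$. It is promised that an unknown *reference clustering* $P=P_1^*\cup\dots\cup P_k^*$ satisfies
$$|P_i\cap P_i^*|\ge(1-\alpha)\max(|P_i|,|P_i^*|)\qquad\text{for all } i\in[k].$$
Let $R$ be the cost of the reference clustering. Ergun et al. take the reference to be approximately optimal. Nguyen, Chaturvedi and Nguyen (2023) take it to be optimal, so that $R=\mathrm{OPT}_k$. Our algorithms work for any reference.

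Ergun et al. obtained a $(1+20\alpha)$-approximation for $\alpha<1/7$. Nguyen et al. asked what can be done with less accurate predictors, and obtained the factor $1+\frac{5\alpha-2\alpha^2}{(1-\alpha)(1-2\alpha)}$ for all $\alpha<1/2$. They observed that at $\alpha=1/2$ it is unclear whether the labels are useful at all. In both results, the accuracy of the solution is capped by the accuracy of the predictor. This leads to the following question:

*Can a predictor with a fixed error rate, however large, lead to solutions whose cost is arbitrarily close to optimal, and at what price?*

### 1.1 Our Contributions

The answer is yes for $k$-means, and the price is a number of extra centers that does not depend on the target accuracy. An *approximation scheme with blow-up $\kappa$* finds, for every fixed $\varepsilon>0$ and in polynomial time, at most $\lceil\kappa k\rceil$ centers of cost at most $(1+\varepsilon)R$. Let $\kappa(\alpha)$ be the infimum of the blow-ups achievable at error rate $\alpha$.

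**Theorem 1.** *There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1)$,*
$$\max\Big\{1+c\alpha,\ \Big\lfloor\frac1{1-\alpha}\Big\rfloor\Big\}\ \le\ \kappa(\alpha)\ \le\ \Big\lfloor\frac1{1-\alpha}\Big\rfloor+118\ln\frac1{1-\alpha}.$$
*The upper bound is attained by a deterministic algorithm. The lower bound assumes* P $\ne$ NP.

This combines Theorems 12, 14 and 18 below. It gives $\kappa(\alpha)=1+\Theta(\frac{\alpha}{1-\alpha})$ on the whole interval, and $(1-\alpha)\kappa(\alpha)\to1$ as $\alpha\to1$. An accurate predictor needs only $O(\alpha k)$ extra centers, rounded up. A predictor that is wrong on 99% of the points still needs only $O(k)$ centers. Without a predictor no constant blow-up suffices, as the lower bound shows.

The main observation is that mislabeled points can hide the mean of a cluster only if some part of that cluster has a very different mean. In that case, splitting the cluster is profitable. So the error caused by the predictor is bounded by a gain that extra centers can collect.

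**Exactly $k$ centers.** For fixed $\alpha<1/2$ and $\varepsilon>0$, we compute in deterministic time $O(md+m\log m)$ a set of $k$ centers of cost at most
$$R+\frac{22\alpha}{(1-\alpha)(1-2\alpha)}\,(R-\mathrm{OPT}_{2k})+\varepsilon R$$
(Theorem 7). When doubling $k$ would not reduce the cost much, this is nearly optimal even for constant $\alpha$.

**The role of $\alpha=1/2$.** Consider instances on which $R-\mathrm{OPT}_{2k}$ is negligible. On these we determine the blow-up exactly: it is $\lfloor\frac1{1-\alpha}\rfloor$ for every $\alpha$ (Theorems 10 and 18). Thus $1/2$ is a true computational threshold, and it is the first of the sequence $1/2,2/3,3/4,\dots$

**$k$-medians.** Previous guarantees for the two objectives have the same form. Theorem 19 separates them: for Euclidean $k$-medians, no constant blow-up suffices at any $\alpha>0$.

**Limitations.** The exponent in the running time of the scheme grows with $1/\varepsilon$. The additive logarithmic gap in Theorem 1 remains open. Theorem 14 uses an optimal reference, while Theorems 18 and 19 use a nearly optimal one, whose excess over the optimum is an arbitrarily small fraction of the hardness gap.

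### 1.2 Related Work

Huang et al. (2025) and Cheng et al. (2026) gave further $(1+O(\alpha))$-approximations for $\alpha<1/2$ based on sampling, and Fan and Shin (2025) studied general metrics. Gamlath et al. (2022) obtained near-optimal solutions when the label errors are random rather than adversarial.

Without predictions, $O(k\log\frac1\varepsilon)$ centers give a $(1+\varepsilon)$-approximation (Makarychev et al., 2016; Liberty and Sviridenko, 2017). Our last step is the greedy procedure of Liberty and Sviridenko. What is new is a starting point from which it needs a number of steps independent of $\varepsilon$.

Our estimators use ideas from robust statistics. Lemma 4 says that a cluster that is not worth splitting is *resilient* in the sense of Steinhardt et al. (2018). Building a short list by discarding candidates with overlapping supports follows that paper and Charikar et al. (2017). Treating the top principal directions separately appears in Lai et al. (2016), and combining trimmed means over all directions appears in Lugosi and Mendelson (2021). Our reductions represent edges by indicator vectors, as in Awasthi et al. (2015).

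| Work | Error rate | Centers | Cost |
|---|---|---|---|
| Ergun et al. | $\alpha<1/7$ | $k$ | $(1+20\alpha)R$ |
| Nguyen et al. | $\alpha<1/2$ | $k$ | $R+O(\frac{\alpha}{1-2\alpha})R$ |
| Theorem 7 | $\alpha<1/2$ | $k$ | $R+O(\frac{\alpha}{1-2\alpha})(R-\mathrm{OPT}_{2k})+\varepsilon R$ |
| Theorem 10 | $\alpha<1$ | $\lfloor\frac1{1-\alpha}\rfloor k$ | $R+O_\alpha(R-\mathrm{OPT}_{2k})+\varepsilon R$ |
| Theorem 12 | $\alpha<1$ | $(\lfloor\frac1{1-\alpha}\rfloor+O(\log\frac1{1-\alpha}))k$ | $(1+\varepsilon)R$ |

Table 1: Learning-augmented $k$-means algorithms.

## 2 $k$-Means

We first fix notation. All proofs are in the appendix.

**Definition 2.**

1. Let $\beta=1-\alpha$, $m_i=|P_i|\ge1$, $m_i^*=|P_i^*|$ and $Q_i=P_i\cap P_i^*$. Note that $m_i^*\le m_i/\beta$.
2. The mean of a set $X$ is $\overline X$. Let $c_i^*=\overline{P_i^*}$ and $R_i=\operatorname{cost}(P_i^*,c_i^*)$, so that $R=\sum_iR_i$.
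3. The *split gain* $G(X)$ is $\operatorname{cost}(X,\overline X)$ minus the optimal 2-means cost of $X$. Let $G_i=G(P_i^*)$ and $\Gamma=\sum_iG_i$. Splitting every reference cluster shows that $\Gamma\le R-\mathrm{OPT}_{2k}$.
4. The *candidate set* $\mathcal C_s$ consists of the means of all $s$-tuples of points of $P$, with repetition allowed.

We use two standard facts.

**Lemma 3** (Inaba et al., 1994). *Let $\omega\ge0$ be weights on $P$, with total $|\omega|>0$ and weighted mean $\nu$.*

*(a) For every $c$, $\ \sum_p\omega_p\|p-c\|^2=\sum_p\omega_p\|p-\nu\|^2+|\omega|\,\|c-\nu\|^2$.*

*(b) Some $c\in\mathcal C_s$ has $|\omega|\,\|c-\nu\|^2\le\frac1s\sum_p\omega_p\|p-\nu\|^2$.*

Nguyen et al. bound the distance from the mean of a set to the mean of a large subset in terms of the cost of the set. Their calculation remains valid with the split gain in place of the cost.

**Lemma 4.** *If $\emptyset\ne T\subseteq X$, then $\|\overline T-\overline X\|^2\le\big(\frac1{|T|}-\frac1{|X|}\big)G(X)$.*

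We now find centers whose excess cost is bounded by a multiple of $\Gamma$, first for $\alpha<1/2$ and then in general. We then recover that excess with extra centers.

### 2.1 One center per label

Let $\alpha<1/2$ and $\gamma=(1-\alpha)(1-2\alpha)$. Let $\ell$ be the least even integer exceeding $24\alpha/(\gamma^2\varepsilon)$.

> **Algorithm 1.** For each $i\in[k]$, with $t=\lfloor\alpha m_i\rfloor$:
>
> 1. Let $a$ be the coordinate-wise median of $P_i$, and let $I$ be the $m_i-t$ points of $P_i$ nearest to $a$.
> 2. Find a subspace $V$ of dimension at most $\ell$ such that $\sum_{p\in I}\langle p-\overline I,u\rangle^2\le\frac2\ell\operatorname{cost}(I,\overline I)$ for all unit $u\perp V$. Let $\Pi$ and $\Pi^\perp$ be the projections onto $V$ and $V^\perp$.
> 3. Let $N$ be a set of $2^{O(\ell)}$ unit vectors in $V$ such that every unit vector of $V$ is within $30^\circ$ of one of them.
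> 4. For $u\in N$, let $\mu(u)$ be the mean of the values $\langle p,u\rangle$, $p\in P_i$, after deleting the $t$ smallest and the $t$ largest.
> 5. Let $z\in V$ minimize $\max_{u\in N}|\langle z,u\rangle-\mu(u)|$. Output $\hat c_i=z+\Pi^\perp\overline I$.

Step 2 uses Frequent Directions (Liberty, 2013). Given an $n\times d$ matrix $A$, this deterministic algorithm returns in time $O(nd\ell)$ an $\ell\times d$ matrix $B$ with $\|A^\top A-B^\top B\|\le2\|A\|_F^2/\ell$. We apply it to the rows $p-\overline I$ and let $V$ be the row space of $B$.

Put $\rho_i^2=3\alpha G_i/(\gamma m_i^*)$. Inside $V$ we can afford to examine every direction, and the error depends only on the split gain.

**Lemma 5.** $\|z-\Pi c_i^*\|^2\le\frac{16}3\rho_i^2$.

Outside $V$, the set $I$ has so little variance in each direction that false positives cannot move its mean far.

**Lemma 6.** $\|\Pi^\perp(\overline I-c_i^*)\|^2\le2\rho_i^2+\varepsilon R_i/m_i^*$.

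Adding the two errors gives the first guarantee.

**Theorem 7.** *For $\alpha<1/2$, Algorithm 1 returns $k$ centers of cost at most $R+\frac{22\alpha}{\gamma}\Gamma+\varepsilon R$. It is deterministic and uses $O(md\ell)+\ell^{O(\ell)}m\log m$ arithmetic operations.*

### 2.2 A list of centers per label

When $\alpha\ge1/2$, one predicted cluster may contain several plausible true clusters, so we return a short list. Fix an integer $L$ with $(L+1)\beta>1$. The smallest choice is $L=\lfloor1/\beta\rfloor$. Put
$$\lambda=\frac{(L+1)\beta-1}{\binom{L+1}2},\qquad K=\frac8{\lambda\beta},\qquad s=\Big\lceil\frac{4K}\varepsilon\Big\rceil .$$
The *score* of a center $c$ with weights $w\in[0,1]^{P_i}$ is
$$\sigma(c,w)=\max_{c'\in\mathcal C_s}\sum_{p\in P_i}w_p\big(\|p-c\|^2-\|p-c'\|^2\big)_++\frac1s\sum_{p\in P_i}w_p\|p-c\|^2 .$$
Its first term measures how much the weighted points would gain from a second center.

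> **Algorithm 2.** For each $i\in[k]$:
>
> 1. For each $c\in\mathcal C_s$, let $w^c$ minimize $\sigma(c,w)$ over $w\in[0,1]^{P_i}$ with $|w|\ge\beta m_i$. This is a linear program.
> 2. Scan the candidates in increasing order of $\sigma(c,w^c)$. Keep $c$ if $\sum_p\min(w_p^c,w_p^b)<\lambda m_i$ for every $b$ already kept for this $i$.
> 3. Output the kept candidates.

A center with a small score is close to the mean of every heavy part of its weights. Two such centers with overlapping weights are therefore close to each other.

**Lemma 8.** *If $0\le\omega\le w$, and $\omega\ne0$ has weighted mean $\nu$, then $|\omega|\,\|\nu-c\|^2\le\sigma(c,w)$.*

Some candidate near the true center has a small score.

**Lemma 9.** *Some $c\in\mathcal C_s$ has $m_i^*\|c-c_i^*\|^2\le R_i/s$ and $\sigma(c,w^c)\le G_i+3R_i/s$.*

**Theorem 10.** *For every $\alpha<1$, Algorithm 2 returns at most $Lk$ centers of cost at most $R+K\Gamma+\varepsilon R$. It is deterministic, and its running time is polynomial in $m^s$ and the input size.*

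### 2.3 Removing the error

The excess cost is now at most $K\Gamma$, while $2k$ centers can beat the reference by $\Gamma$. Greedily added centers approach that better solution geometrically. They therefore reach the cost of the reference after a number of steps that depends only on $K$ and $k$.

**Lemma 11.** *Suppose that $\operatorname{cost}(P,C)\le R+K\Gamma+\varepsilon R$ for some $K\ge0$. Repeat $\lceil2k\ln(1+K)\rceil$ times: add to $C$ the point of $\mathcal C_{\lceil1/\varepsilon\rceil}$ that lowers the cost most. The result has cost at most $(1+\varepsilon)R$.*

**Theorem 12.** *For every $\alpha<1$ and $\varepsilon\in(0,1)$, a deterministic algorithm finds at most $\big\lceil(\lfloor1/\beta\rfloor+118\ln(1/\beta))k\big\rceil$ centers of cost at most $(1+\varepsilon)R$. Its running time is $m^{O(1/(\beta^4\varepsilon))}$ times a polynomial in the input size.*

## 3 Lower Bounds for $k$-Means

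### 3.1 Accurate predictors

We reduce from Max-Cut on cubic graphs. Let $b$ be the least number of edges that a cut leaves uncut. There is a constant $g_0\in(0,1]$ such that, given a cubic graph on $n$ vertices and a number $b_0\le 3n/2$, it is NP-hard to distinguish $b\le b_0$ from $b\ge b_0+g_0n$ (Berman and Karpinski, 1999; Alimonti and Kann, 2000).

Let $k=n$ and $W\ge52$. For each vertex $v$, create a *core* of $W$ copies of $\frac32e_v$. For each edge $uv$, create the point $e_u+e_v$. An orientation of the graph defines a clustering in which each edge point joins the core of its head. Let
$$\varphi(t)=\frac{t+t^2/4}{W+t},\qquad\Phi=\max_{\text{orientations}}\sum_v\varphi(\operatorname{indeg}v).$$

**Lemma 13.** *For $\tau\ge 0$, every set of at most $(1+\tau)n$ centers costs at least $\frac{15}8n-\Phi-13\tau n$. The best orientation gives a clustering of cost $\frac{15}8n-\Phi$, which is therefore optimal. Moreover,*
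$$0\le\frac{21n/8-b/2}W-\Phi\le\frac{16n}{W^2}.$$

Any orientation is an accurate prediction of the best one. This gives the following bound.

**Theorem 14.** *There is a constant $c>0$ such that, for every $\alpha\in(0,1)$, it is NP-hard to find at most $(1+c\alpha)k$ centers of cost at most $(1+c\alpha)\mathrm{OPT}_k$, given labels of error rate $\alpha$ with respect to an optimal clustering.*

### 3.2 Inaccurate predictors

We now force an algorithm to keep almost every entry of every list. We use the following result, in which hyperedges may be repeated.

**Theorem 15** (Guruswami and Lee, 2018, Theorem 1.1 with $Q=2$). *For every integer $f\ge2$ and every $\xi>0$ there is an $\eta_0>0$ such that it is NP-hard to distinguish the following cases for a $2f$-uniform hypergraph.*

- *Yes: the vertices have an $f$-coloring in which every hyperedge contains every color.*
- *No: every set containing at least a $\xi$ fraction of the vertices contains at least an $\eta_0$ fraction of the hyperedges.*

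Fix $f\ge2$ and $\delta\in(0,1]$, and put $r=2f$ and $\xi=\delta/(4f)$. We first bound the degrees. Apply Theorem 15 with $\xi/2$. We may assume that there are $n\ge2f/\delta$ vertices and, by repetition, $E\ge n$ hyperedges. At most $\xi n/2$ vertices have degree above $d_0=\lceil2rE/(\xi n)\rceil$, and we delete all hyperedges that meet them.

All degrees are now at most $d_0$, and the Yes case is preserved. In the No case, every set of at least $\xi n$ vertices contains at least $\eta_0E\ge\eta nd_0$ hyperedges, where $\eta=\eta_0\xi/(4r)$.

**The points.** Let $q$ be a large constant and $D=d_0q^{r-1}$. There are $fnq$ *vertex coordinates* $(v,a,j)$, one for each vertex $v$, copy $a\in[f]$ and index $j\in[q]$. There are also $q$ *anchor coordinates* $z$. We create three kinds of points.

- *Edge points:* $\sum_{v\in h}e_{(v,a,j_v)}$, for every hyperedge $h$, copy $a$ and choice $(j_v)_{v\in h}\in[q]^r$.
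- *Link points:* $D/q$ copies of $e_y+e_z$, for every vertex coordinate $y$ and anchor coordinate $z$.
- *Anchor points:* $W$ copies of each $e_z$, where $W$ is now the total number of edge and link points.

A vertex coordinate lies in the support of exactly $D$ link points and at most $D$ edge points. Any two coordinates lie together in the support of at most $D/q$ points. Let $b(x)=\|x\|^2-1$, which is the squared distance from $x$ to each basis vector in its support, and let $B=\sum_xb(x)$. Then
$$fnqD\le B\le2fnqD .\tag{1}$$

**The labels.** There are $k=(n+1)q$ labels. Label $(v,j)$ consists of the link points of the $f$ coordinates $(v,a,j)$, $a\in[f]$. Label $z$ consists of the copies of $e_z$. All edge points are added to the label of one anchor.

**Lemma 16.** *In the Yes case, the labels have error rate $1-1/f$ with respect to a clustering in which the points of each cluster share a coordinate of their supports. In particular, this clustering has cost $R\le B$.*

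Few points share two coordinates, so arbitrary centers do little better than basis vectors. Given centers $C$, let $U$ be the set of vertex coordinates $y$ such that $e_y$ is within distance $1/2$ of $C$. Call an edge point *missed* if its support avoids $U$. Put $\varepsilon_0=\eta\xi^r/(16f)$.

**Lemma 17.** *For every $g\in(0,1)$, the following holds if $q$ is large enough in terms of $g$ and $f$. If $|C|\le fk$, then all but $gB/(2r)$ points $x$ satisfy*
$$\min_{c\in C}\|x-c\|^2\ge(1-g/2)\,b(x)+\tfrac14\mathbf 1[x\text{ is missed}].$$
*In the No case, if $|C|\le(f-\delta)k$, then at least $8\varepsilon_0B$ points are missed.*

**Theorem 18.** *Let $\alpha\in[1/2,1)$, $f=\lfloor\frac1{1-\alpha}\rfloor$ and $\delta\in(0,1]$. There is an $\varepsilon_0>0$ such that it is NP-hard to find at most $(f-\delta)k$ centers of cost at most $(1+\varepsilon_0)R$, given labels of error rate $\alpha$. For every $g>0$, this remains true under the promise $\mathrm{OPT}_{2k}\ge(1-g)R$.*

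The promise says that the reference is nearly optimal and that $\Gamma\le gR$. For small $g$, Theorem 10 reaches cost $(1+\varepsilon_0)R$ on such instances with $fk$ centers. Its list size is therefore optimal.

## 4 $k$-Medians

In $k$-means, every correctly labeled point pays a quadratic penalty when its center moves, however far away the point is. In $k$-medians, a distant point hardly notices a sideways move. We can therefore make the labels accurate by adding distant points that carry no information. In this section $R$ is the $k$-medians cost of the reference.

**Theorem 19.** *For every $\alpha\in(0,1)$ and $\kappa\ge1$ there is an $\varepsilon>0$ for which the following is NP-hard: given a Euclidean $k$-medians instance with labels of error rate $\alpha$, find at most $\kappa k$ centers of cost at most $(1+\varepsilon)R$.*

## References

- P. Alimonti and V. Kann. Some APX-completeness results for cubic graphs. *Theoretical Computer Science*, 2000.
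- P. Awasthi, M. Charikar, R. Krishnaswamy and A. K. Sinop. The hardness of approximation of Euclidean $k$-means. *SoCG*, 2015.
- P. Berman and M. Karpinski. On some tighter inapproximability results. *ICALP*, 1999.
- M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. *STOC*, 2017.
- B. Chazelle and J. Matoušek. On linear-time deterministic algorithms for optimization problems in fixed dimension. *Journal of Algorithms*, 1996.
- K. Cheng, S. Song, G. Mo and H. Ding. Sample-and-Search: An effective algorithm for learning-augmented $k$-median clustering in high dimensions. arXiv:2603.10721, 2026.
- J. Ergun, Z. Feng, S. Silwal, D. Woodruff and S. Zhou. Learning-augmented $k$-means clustering. *ICLR*, 2022.
- C. Fan and K. Shin. Learning augmented graph $k$-clustering. *COLT*, 2025.
- B. Gamlath, S. Lattanzi, A. Norouzi-Fard and O. Svensson. Approximate cluster recovery from noisy labels. *COLT*, 2022.
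- V. Guruswami and E. Lee. Strong inapproximability results on balanced rainbow-colorable hypergraphs. *Combinatorica*, 2018. Also ECCC TR14-043.
- J. Huang, Q. Feng, Z. Huang, Z. Zhang, J. Xu and J. Wang. New algorithms for the learning-augmented $k$-means problem. *ICLR*, 2025.
- M. Inaba, N. Katoh and H. Imai. Applications of weighted Voronoi diagrams and randomization to variance-based $k$-clustering. *SoCG*, 1994.
- K. Lai, A. Rao and S. Vempala. Agnostic estimation of mean and covariance. *FOCS*, 2016.
- E. Liberty. Simple and deterministic matrix sketching. *KDD*, 2013.
- E. Liberty and M. Sviridenko. Greedy minimization of weakly supermodular set functions. *APPROX*, 2017.
- G. Lugosi and S. Mendelson. Robust multivariate mean estimation: The optimality of trimmed mean. *Annals of Statistics*, 2021.
- K. Makarychev, Y. Makarychev, M. Sviridenko and J. Ward. A bi-criteria approximation algorithm for $k$-means. *APPROX*, 2016.
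- T. Nguyen, A. Chaturvedi and H. L. Nguyen. Improved learning-augmented algorithms for $k$-means and $k$-medians clustering. *ICLR*, 2023.
- J. Steinhardt, M. Charikar and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. *ITCS*, 2018.

## 5 Appendix

### 5.1 Missing proofs for $k$-Means

**Proof of Lemma 4.** We may assume that $T'=X\setminus T$ is nonempty. Then $|T|(\overline T-\overline X)=-|T'|(\overline{T'}-\overline X)$. By Lemma 3(a), serving $T$ and $T'$ by their own means lowers the cost by
$$|T|\,\|\overline T-\overline X\|^2+|T'|\,\|\overline{T'}-\overline X\|^2=\frac{|T||X|}{|X|-|T|}\|\overline T-\overline X\|^2 .$$
This quantity is at most $G(X)$. ∎

**Proof of Lemma 5.** We have $|P_i\setminus Q_i|\le t$ and $m_i-2t\ge(1-2\alpha)m_i\ge\gamma m_i^*$. Since $1/\gamma-1\le3\alpha/\gamma$, Lemma 4 gives
$$\|\overline T-c_i^*\|\le\rho_i\qquad\text{for all }T\subseteq Q_i\text{ with }|T|\ge m_i-2t .\tag{2}$$

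Fix $u\in N$. Let $x_1\le x_2\le\cdots$ be the values of $\langle p,u\rangle$ on $P_i$, and let $y_1\le y_2\le\cdots$ be its values on $Q_i$. At least $j$ of the first $t+j$ points lie in $Q_i$, so $x_{t+j}\ge y_j$. Averaging over $j\le m_i-2t$ and applying (2) gives $\mu(u)\ge\langle c_i^*,u\rangle-\rho_i$. By symmetry, $\mu(u)\le\langle c_i^*,u\rangle+\rho_i$.

Thus $\Pi c_i^*$ has value at most $\rho_i$ in Step 5, and so does $z$. Hence $|\langle z-\Pi c_i^*,u\rangle|\le2\rho_i$ for all $u\in N$. Choosing $u$ within $30^\circ$ of $z-\Pi c_i^*$ gives $\|z-\Pi c_i^*\|\le4\rho_i/\sqrt3$. ∎

**Proof of Lemma 6.** In each coordinate, at least $m_i/2$ points of $P_i$ are at least as far from $c_i^*$ as the median $a$ is. At least $(1/2-\alpha)m_i$ of them lie in $Q_i$. Summing over coordinates gives $\|a-c_i^*\|^2\le2R_i/((1-2\alpha)m_i)$. Since $|Q_i|\ge|I|$, the choice of $I$ gives
$$\operatorname{cost}(I,\overline I)\le\operatorname{cost}(I,a)\le\operatorname{cost}(P_i^*,a)=R_i+m_i^*\|a-c_i^*\|^2\le3R_i/\gamma .$$

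Let $T=I\cap Q_i$, so that $|T|\ge m_i-2t$. Project $I$ onto any unit vector $u\perp V$ and apply Lemma 4, bounding the split gain by the cost. By Step 2,
$$\langle\overline I-\overline T,u\rangle^2\le\frac t{(m_i-2t)(m_i-t)}\cdot\frac2\ell\cdot\frac{3R_i}\gamma\le\frac{6\alpha R_i}{\gamma^2\ell m_i}\le\frac{\varepsilon R_i}{2m_i^*}.$$
The last step uses $m_i^*\le2m_i$. The same bound therefore holds for $\|\Pi^\perp(\overline I-\overline T)\|^2$. Combining it with (2) by $\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ proves the lemma. ∎

**Proof of Theorem 7.** By Lemmas 3(a), 5 and 6,
$$\operatorname{cost}(P_i^*,\hat c_i)\le R_i+\tfrac{22}3m_i^*\rho_i^2+\varepsilon R_i=R_i+\tfrac{22\alpha}\gamma G_i+\varepsilon R_i .$$
Summing over $i$ gives the cost bound.

For Step 3, fix an orthonormal basis of $V$ and let $n=\dim V$. (If $n=0$, take $z=0$.) Let $N$ consist of the directions of the nonzero integer vectors of length at most $\frac32\sqrt n$. A volume bound shows that there are $2^{O(n)}$ of them. For a unit vector $v$, rounding $\sqrt n\,v$ to an integer vector moves it by at most $\sqrt n/2$, and so turns it by at most $30^\circ$.

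Over all labels, Steps 1 and 2 and the projections take $O(md\ell)$ operations, using linear-time selection. Step 4 takes $2^{O(\ell)}m\log m$ operations. Step 5 is a linear program with at most $\ell+1$ variables and $2^{O(\ell)}$ constraints. It takes $\ell^{O(\ell)}$ operations per label (Chazelle and Matoušek, 1996). ∎

**Proof of Lemma 8.** Let $c'$ be the candidate that Lemma 3(b) gives for $\omega$. By Lemma 3(a),
$$|\omega|\,\|\nu-c\|^2=\sum_p\omega_p\big(\|p-c\|^2-\|p-c'\|^2\big)+|\omega|\,\|\nu-c'\|^2 .$$
The last term is at most $\frac1s\sum_p\omega_p\|p-c\|^2$. Taking positive parts and using $\omega\le w$ bounds the right side by $\sigma(c,w)$. ∎

**Proof of Lemma 9.** Let $c$ be the candidate that Lemma 3(b) gives for $P_i^*$. It satisfies the first claim, and $\operatorname{cost}(P_i^*,c)\le(1+1/s)R_i\le2R_i$. For every $c'$,
$$\sum_{p\in P_i^*}\big(\|p-c\|^2-\|p-c'\|^2\big)_+=\operatorname{cost}(P_i^*,c)-\operatorname{cost}(P_i^*,\{c,c'\})\le G_i+R_i/s .$$
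So the indicator of $Q_i$, which is feasible in Step 1, has score at most $G_i+3R_i/s$. ∎

**Proof of Theorem 10.** Suppose that $L+1$ candidates are kept for label $i$, with weights $w^1,\dots,w^{L+1}$. At each point $p$,
$$\sum_jw_p^j-\sum_{j<j'}\min(w_p^j,w_p^{j'})\le\max_jw_p^j\le1 .$$
Summing over $p\in P_i$ gives $(L+1)\beta-\binom{L+1}2\lambda<1$, which contradicts the definition of $\lambda$. So at most $L$ are kept.

Let $c$ be the candidate from Lemma 9, and let $\sigma=\sigma(c,w^c)$. If $c$ is not kept, then some kept $b$ has score at most $\sigma$, and $\omega=\min(w^b,w^c)$ has total at least $\lambda m_i$. By Lemma 8, both $b$ and $c$ are within $\sqrt{\sigma/(\lambda m_i)}$ of the weighted mean of $\omega$. If $c$ is kept, take $b=c$. In both cases,
$$m_i^*\|b-c_i^*\|^2\le\frac{8m_i^*\sigma}{\lambda m_i}+\frac{2R_i}s\le KG_i+\frac{3K+2}sR_i\le KG_i+\varepsilon R_i .$$
The last step uses $K\ge8$, which holds because $\lambda\le1$. Apply Lemma 3(a) and sum over $i$. The algorithm solves at most $km^s$ linear programs, each with $m^{O(s)}$ constraints. ∎

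**Proof of Lemma 11.** Put $R'=R-\Gamma+\varepsilon R$. Split each reference cluster optimally and apply Lemma 3(b) to each part. This gives a set $C^*$ of at most $2k$ candidates with $\operatorname{cost}(P,C^*)\le(1+\varepsilon)(R-\Gamma)\le R'$.

Charge each point to its nearest member of $C^*$. For any $C$, this gives
$$\sum_{c\in C^*}\big(\operatorname{cost}(P,C)-\operatorname{cost}(P,C\cup\{c\})\big)\ge\operatorname{cost}(P,C)-R' .$$
Hence each greedy step multiplies $(\operatorname{cost}(P,C)-R')_+$ by at most $1-\frac1{2k}$. Initially this quantity is at most $(1+K)\Gamma$. After $\lceil2k\ln(1+K)\rceil$ steps it is at most $\Gamma$, so the cost is at most $R'+\Gamma=(1+\varepsilon)R$. ∎

**Proof of Theorem 12.** If $\alpha\le1/4$, apply Lemma 11 to the output of Algorithm 1. Here $K=22\alpha/\gamma\le59\alpha$, so $2\ln(1+K)\le118\alpha\le118\ln(1/\beta)$.

If $\alpha>1/4$, apply it to the output of Algorithm 2 with $L=\lfloor1/\beta\rfloor+1$. Then $(L+1)\beta-1>\beta$ and $L(L+1)\le6/\beta^2$, so $K\le24/\beta^4$. The blow-up exceeds $\lfloor1/\beta\rfloor$ by
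$$1+2\ln(1+K)\le1+2\ln25+8\ln(1/\beta)\le34\ln(1/\beta).$$
The running time follows from Theorems 7 and 10. ∎

### 5.2 Missing proofs for the lower bounds

**Proof of Lemma 13.** Assign points to nearest centers, keeping each core together, and move each center to the mean of its part. This does not increase the cost. Define the *saving* of a part to be $\frac54$ times its number of edge points, minus its cost. The total cost is $\frac{15}8n$ minus the total saving.

The points of three disjoint edges have total squared distance at least $4>3\cdot\frac54$ from any $c$. So the edges with $\|x-c\|^2<\frac54$ contain no matching of size three, and there are at most $10$ of them. Edge points therefore contribute at most $13$ to the saving of any part. A part with $j\ge2$ cores saves at most $13-2W(j-1)$, since its cores cost at least $\frac94W(j-1)$.

Now consider a part with a single core $v$, mean $c$ and nonnegative saving. Then $W\|c-\frac32e_v\|^2\le13$, so $c$ is within $1/2$ of the core. The point of an edge not incident to $v$ is then at distance at least $\sqrt{17}/2-1/2>\sqrt{5}/2$ from $c$. Removing such points and recentering only increases the saving. If $t$ incident edges $uv$ remain, Lemma 3(a) shows that the saving becomes
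$$\frac{\|\sum_u(e_u-e_v/2)\|^2}{W+t}=\varphi(t).$$
Since $\varphi$ is nonnegative and increasing, the single-core parts together save at most $\Phi$. The best orientation saves exactly $\Phi$.

Let $J$ be the sum of $j-1$ over the parts with $j\ge2$ cores. There are at most $J$ such parts, and at most $\tau n+J$ parts with no core. The total saving is therefore at most $\Phi+13\tau n+26J-2WJ\le\Phi+13\tau n$.

It remains to estimate $\Phi$. Call a vertex *mixed* if its indegree $t$ is $1$ or $2$. Then $t+t^2/4=\frac74t-\frac12\mathbf 1[\text{mixed}]$. The least number of mixed vertices is $b$, for the following reasons.

- Given a cut, orient the cut edges from left to right and the others arbitrarily. Each uncut edge makes at most one vertex mixed.
- Given an orientation, put sources on the left and sinks on the right. Place the mixed vertices one at a time, each on a side holding at most one of its neighbors. Each adds at most one uncut edge.

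So the maximum of $\sum_v(t+t^2/4)$ is $21n/8-b/2$. Finally, $0\le(t+t^2/4)/W-\varphi(t)\le16/W^2$ for $t\le3$. ∎

**Proof of Theorem 14.** Let $W=\lceil128/(g_0\alpha)\rceil$ and $\tau=g_0/(104W)=\Omega(\alpha)$. Use the clustering of any orientation as the prediction. Its error rate with respect to the best orientation is at most $3/(W+3)\le\alpha$. Let
$$Y=\frac{15}8n-\frac{21n/8-b_0/2}W+\frac{16n}{W^2}\le2n .$$
If $b\le b_0$, Lemma 13 gives $\mathrm{OPT}_k\le Y$. If $b\ge b_0+g_0n$, it shows that any set of at most $(1+\tau)k$ centers costs at least
$$Y+\frac{g_0n}{2W}-\frac{16n}{W^2}-13\tau n\ge Y+\frac{g_0n}{4W}>(1+\tau)Y .$$
An algorithm as in the theorem, with $c\alpha\le\tau$, would distinguish the two cases. ∎

**Proof of Lemma 16.** Let $\chi$ be the coloring. Form one cluster for each *chosen* coordinate $(v,\chi(v),j)$ and one for each anchor coordinate. Assign the link points of a chosen coordinate to it. Assign all other link points, and all anchor points, to their anchor coordinate. An edge point of copy $a$ contains a vertex of color $a$, and we assign it to the corresponding chosen coordinate.

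Label $(v,j)$ has $fD$ points, its cluster has at most $2D$, and they share $D$. An anchor label and its cluster each have at most $2W$ points, and they share at least $W$. This gives the error rate. Serving each cluster by the basis vector of its coordinate costs exactly $B$. ∎

**Proof of Lemma 17.** A center with $\|c\|>2\sqrt r$ has $\|x-c\|^2>r\ge b(x)+1$ for every $x$, so we may ignore such centers. Put $\theta=g/4$, and call a coordinate $y$ *heavy* for $c$ if $|c_y|\ge\theta$. Each remaining center has at most $4r/\theta^2$ heavy coordinates. By (1) and $k\le2nq$, the number of points whose support contains two heavy coordinates of one center is at most
$$fk\Big(\frac{4r}{\theta^2}\Big)^2\frac Dq\le\frac{32r^2B}{\theta^4q}.$$
For large $q$ this is at most $gB/(2r)$.

Take any other point $x$ and any remaining center $c$. There is a coordinate $y$ in the support of $x$ such that none of the other $b(x)$ coordinates in the support is heavy for $c$. Then
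$$\|x-c\|^2=b(x)+\|c-e_y\|^2-2\langle x-e_y,c\rangle\ge(1-2\theta)b(x)+\|c-e_y\|^2 .$$
If $x$ is missed, the last term exceeds $1/4$. This proves the first claim.

For the second claim, note that a center is within $1/2$ of at most one basis vector. Since $n\ge2f/\delta$,
$$|U|\le(f-\delta)(n+1)q\le(f-\delta/2)nq .$$
So $U$ omits at least a $2\xi$ fraction of the coordinates of some copy $a$. Hence, for at least $\xi n$ vertices $v$, it omits at least $\xi q$ of the coordinates $(v,a,j)$. In the No case these vertices contain at least $\eta nd_0$ hyperedges, and each gives at least $(\xi q)^r$ missed points. By (1), the total is at least $\eta\xi^rnqD\ge8\varepsilon_0B$. ∎

**Proof of Theorem 18.** Note that $1-1/f\le\alpha$. We may assume $g<\varepsilon_0$. The right side of the inequality in Lemma 17 is at most $r$. Summing it over the points gives, for $|C|\le fk$,
$$\operatorname{cost}(P,C)\ge(1-g)B+\tfrac14\cdot\#\{\text{missed points}\}.$$
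In the Yes case $R\le B$ and $\mathrm{OPT}_{2k}\ge(1-g)B\ge(1-g)R$. The promises hold, so the algorithm returns at most $(f-\delta)k$ centers of cost at most $(1+\varepsilon_0)B$.

In the No case, every set of at most $(f-\delta)k$ centers costs at least $(1-g+2\varepsilon_0)B>(1+\varepsilon_0)B$. Running the algorithm for its time bound and checking its output therefore distinguishes the cases. The reduction is polynomial because $q$ and $r$ are constants. ∎

### 5.3 Missing proof for $k$-Medians

**Proof of Theorem 19.** Take the instance of Section 3.2 with $f=\lceil\kappa\rceil+1$, $\delta=1$ and any $0<g\le\varepsilon_0/(4\sqrt r)$. Let $A=\lceil2/\alpha\rceil$ and $Y=\lceil A(q+1)/g\rceil$. By repeating all hyperedges and scaling $d_0$ accordingly, we may assume $D\ge2Y/g$.

Add $A|P_i|$ *distant points* to each label $i$. Each distant point is $Ye$ for its own new basis vector $e$. The original instance has $(q+1)W\le(q+1)B$ points, so the number $m'$ of distant points is at most $A(q+1)B$. Put
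$$T=m'Y+\sum_x\sqrt{b(x)},$$
where the sum is over the original points. Then $T=O(B)$, with a constant that does not depend on the hypergraph.

In the Yes case, add the distant points of label $i$ to cluster $i$ of Lemma 16. Before the addition, the label and the cluster each had at most $2|P_i|$ points. So the error rate is now at most $2/(A+2)\le\alpha$. With the same basis vectors as centers, each distant point pays $\sqrt{Y^2+1}\le Y+1/(2Y)$. Hence $R\le T+gB$.

Now take any set of at most $fk$ centers. If $t$ distant points are within distance $Y$ of a center $c$, their squared distances to $c$ sum to at least $(t-1)Y^2$. For each of them, $Y-\|x-c\|\le(Y^2-\|x-c\|^2)/Y$. So $c$ saves at most $Y$ in total, compared with paying $Y$ per distant point. By (1) and the choice of $D$, the distant points cost at least $m'Y-fkY\ge m'Y-gB$.

The proof of Lemma 17 is unaffected by the new coordinates. Take square roots in its inequality, using $\sqrt{y+1/4}\ge\sqrt y+1/(8\sqrt r)$ for $0\le y\le r-1$. This shows that the original points cost at least
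$$\sum_x\sqrt{b(x)}-gB+\frac{\#\{\text{missed points}\}}{8\sqrt r}.$$

Thus every set of at most $fk$ centers costs at least $T-2gB$. In particular, the reference in the Yes case is within $3gB$ of optimal. In the No case, every set of at most $\kappa k\le(f-1)k$ centers costs at least
$$T-2gB+\varepsilon_0B/\sqrt r\ge T+2gB .$$
Since $T=O(B)$, this exceeds $(1+\varepsilon)(T+gB)$ for some constant $\varepsilon>0$. An algorithm as in the theorem would therefore distinguish the two cases. ∎
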